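# A Short Proof of Corrected Bias and Variance Formulas for the Batch-Adaptive Doubly Robust Estimator Under Bounded Weights

Claude

*Autonomous unpublished manuscript*

The Batch-Adaptive Doubly Robust (BADR) estimator of Pan et al. is a training loss for conversion rate prediction. Its main theoretical result gives the bias up to $O(n^{-1})$ and the variance up to $O(n^{-2})$, where $n$ is the batch size. We show that both formulas are false as printed, because each omits a term coming from the imputed errors. We restore these terms and prove the corrected formulas with the same orders of remainder. Clicks are independent, the fitted models are held fixed, and the constants depend only on a bound for the errors, the learned propensities, their reciprocals, and the reciprocal of each batch's expected mean weight. The proof consists of one finite geometric sum and one count of index tuples, with no concentration inequality or other cited result. Under the same conditions, it proves the printed formulas unchanged for the usual self-normalized doubly robust estimator.

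CCS Concepts: • **Information systems** → **Recommender systems**

Additional Key Words and Phrases: Ratio estimator, self-normalization, bias, variance, double robustness

## 1 Introduction

A model of the **Post-Click Conversion Rate (CVR)** must make predictions for all user–item pairs, although only clicked pairs carry labels. Its average loss therefore has to be estimated from a selected sample. The **Doubly Robust (DR)** estimator [12] imputes every error and corrects the imputations on clicked pairs with inverse propensity weights.

These weights can be large when clicks are rare. Pan et al. [8] respond with the **Batch-Adaptive DR (BADR)** estimator, which divides the DR sum of each batch by the total weight observed in that batch. Their analysis rests on two expansions, one for the bias and one for the variance [8, Theorems 3.1 and 3.2]. We take this pair as the main theorem.

The pair cannot be proved as printed. Suppose that every pair is clicked, every true and imputed error equals $1$, and every learned propensity equals $1/2$. Then BADR equals $1/2$ and the true loss equals $1$, whereas the printed bias tends to zero. We therefore prove the theorem with corrected leading terms, keeping the estimator and the orders of both remainders.

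The difficulty is the random denominator, which can be very small or zero. The simplest comparable argument we know, due to Jeunen and Gupta [6], treats an estimator without imputation and controls small denominators by a concentration inequality. We instead compare the estimator with one fixed polynomial, by an inequality valid on every outcome. The count that bounds the moments of the polynomial then also bounds the error of the comparison.

Our results are the following. All assume independent clicks and fixed fitted models, and the remainder constants depend on the bound $B$ for errors and weights in Equation (7).

- We give a short, self-contained proof of the corrected bias and variance formulas (Theorems 3.1 and 3.2).
- We deduce the printed formulas for the self-normalized DR estimator, and for BADR in special cases (Corollary 3.3).
- We show that the bias and variance of BADR stay bounded for all learned propensities in $(0,1]$, provided the true and imputed errors are bounded and each batch's mean click probability is bounded below (Corollary 3.4).
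- We give counterexamples to both printed formulas, and show that the dependence on $B$ cannot simply be dropped (Section 4).

## 2 Preliminaries

This section fixes the model, defines the estimators, and records the published formulas.

### 2.1 Problem Formulation

Let $\mathcal D$ be the set of user–item pairs, each denoted by a single index $j$. It is split into fixed batches $\mathcal D^{(1)},\dots,\mathcal D^{(K)}$ of size $n$. The click indicators $o_j$ are independent Bernoulli variables with means $p_j$. As in [8], they are the only source of randomness. The prediction errors $e_j$, imputed errors $\hat e_j$, and learned propensities $\hat p_j>0$ are given real numbers, and $\delta_j=e_j-\hat e_j$. The target, and the bias of an estimator $\mathcal L$, are

$$
\mathcal L_{ideal}=\frac1{|\mathcal D|}\sum_{j\in\mathcal D}e_j,
\qquad
\operatorname{Bias}(\mathcal L)=\bigl|\mathcal L_{ideal}-\mathbb E\mathcal L\bigr|. \tag{1}
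$$

### 2.2 Existing Estimators

The DR estimator is the average of $\hat e_j+o_j\delta_j/\hat p_j$ over $\mathcal D$. The BADR estimator is $\mathcal L_{BADR}=K^{-1}\sum_k\mathcal L^{(k)}$, where

$$
\mathcal L^{(k)}=\frac1{S_k}\sum_{j\in\mathcal D^{(k)}}\Bigl(\hat e_j+\frac{o_j\delta_j}{\hat p_j}\Bigr),
\qquad
S_k=\sum_{j\in\mathcal D^{(k)}}\frac{o_j}{\hat p_j}. \tag{2}
$$

With all $\hat e_j=0$, this is the **Self-Normalized Inverse Propensity Score (SNIPS)** estimator [11], applied to each batch. The **Self-Normalized DR (SNDR)** estimator (see [9]) normalizes only the correction. Its batch version is

$$
\mathcal L_{SNDR}=\frac1{|\mathcal D|}\sum_{j\in\mathcal D}\hat e_j+\frac1K\sum_{k=1}^K\frac1{S_k}\sum_{j\in\mathcal D^{(k)}}\frac{o_j\delta_j}{\hat p_j}. \tag{3}
$$

A batch without clicks has $S_k=0$, a case left undefined in [8]. We set a quotient by $S_k$ to zero in that case. Any other fixed value of size $O(n)$ would give the same two theorems.

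### 2.3 Published Formulas for Bias and Variance

For each batch, and for $j$ in that batch, put

$$
m_k=\mathbb ES_k,\qquad
A_k=\frac1{m_k}\sum_{l\in\mathcal D^{(k)}}\hat e_l,\qquad
\bar\delta_k=\frac1{m_k}\sum_{l\in\mathcal D^{(k)}}\frac{p_l\delta_l}{\hat p_l},\qquad
h_j=\delta_j-\bar\delta_k. \tag{4}
$$

Theorems 3.1 and 3.2 of [8] assert, for $\mathcal L=\mathcal L_{BADR}$, that

$$
\operatorname{Bias}(\mathcal L)=\Bigl|\frac1{|\mathcal D|}\sum_{j\in\mathcal D}h_j\Bigr|+O(n^{-1}), \tag{5}
$$

$$
\operatorname{Var}(\mathcal L)=\frac1{K^2}\sum_{k=1}^K\sum_{j\in\mathcal D^{(k)}}\frac{p_j(1-p_j)h_j^2}{m_k^2\,\hat p_j^2}+O(n^{-2}). \tag{6}
$$

The dependence of the constants is not specified there. The derivation treats the errors, the learned propensities, and $m_k/n$ as quantities of order one [8, Equations (20)–(23)]. To make this explicit, let $B\ge1$ be any number such that

$$
|e_j|,\,|\hat e_j|\le B,\qquad B^{-1}\le\hat p_j\le B,\qquad m_k\ge n/B\qquad\text{for all }j,k. \tag{7}
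$$

Such a $B$ exists whenever every batch has a positive probability of containing a click. **All implied constants below depend only on $B$, and the estimates hold for all $n,K\ge1$.** Individual $p_j$ may be arbitrarily small or zero.

## 3 Method

We first locate the missing terms. We then prove the two corrected formulas and derive their consequences.

### 3.1 Motivation

The imputed errors contribute $\sum_{j\in\mathcal D^{(k)}}\hat e_j/S_k$ to Equation (2). The argument of [8] treats this random variable as a constant in its Equation (22), and its Equation (24) amounts to replacing it by the batch average of the $\hat e_j$. In fact the variable fluctuates around $A_k$, so it affects both moments.

To handle the denominator, we write the error of the estimator as $X/(1+Y)$, where $X$ and $Y$ are centered linear forms in the clicks. We then keep eight terms of the geometric series. Eight suffice because the squared error is $O(n^2)$ on every outcome, while $\mathbb EY^8=O(n^{-4})$. Table 1 compares the resulting proof with the two closest ones.

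Table 1. Ingredients of Three Arguments for a Second-Moment Expansion with Remainder $O(n^{-2})$

| | Pan et al. [8] | Jeunen and Gupta [6] | This article |
|---|---|---|---|
| Estimator | BADR | SNIPS, i.i.d. data | BADR |
| Expansion | Bivariate Taylor expansion, then delta method | Exact first-order identity, then approximation of the cross term | One geometric sum |
| Small denominators | Not treated | Truncation and Hoeffding's inequality | Covered by the remainder bound |
| Moments | Covariances, with remainder orders asserted | Rosenthal-type bounds, Cauchy–Schwarz, and a count of index triples | One count of index tuples |

### 3.2 Theoretical Analysis

**Theorem 3.1 (Corrected Bias).** *Under Equation (7), $\mathbb E\mathcal L^{(k)}=A_k+\bar\delta_k+O(n^{-1})$ for every $k$, and*

$$
\operatorname{Bias}(\mathcal L_{BADR})=\Bigl|\frac1{|\mathcal D|}\sum_{k=1}^K\sum_{j\in\mathcal D^{(k)}}\bigl(h_j+\hat e_j-A_k\bigr)\Bigr|+O(n^{-1}). \tag{8}
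$$

*Proof.* Fix a batch, drop the subscript $k$, and let sums run over that batch. Define

$$
Z=\mathcal L^{(k)}-A-\bar\delta,\qquad
X=\sum_j\frac{h_j-A}{m\hat p_j}(o_j-p_j),\qquad
Y=\sum_j\frac{o_j-p_j}{m\hat p_j}=\frac Sm-1,
$$

and let $P=X(1-Y+Y^2-\dots-Y^7)$. By Equation (7), the coefficients of $o_j-p_j$ in $X$ and $Y$ are $O(n^{-1})$. Hence $X$, $Y$, and $P$ are $O(1)$ on every outcome. Also $Z=O(n)$, because a nonzero $S$ is at least $1/B$.

*The geometric sum.* Suppose $S>0$. Since $\sum_jp_j(h_j-A)/\hat p_j=-mA=-\sum_j\hat e_j$, we have

$$
mX=\sum_j\hat e_j+\sum_j\frac{o_j(\delta_j-\bar\delta-A)}{\hat p_j}=SZ.
$$

Thus $X=(1+Y)Z$, and so $Z-P=ZY^8$. If instead $S=0$, then $Y^8=1$ and $Z-P=O(n)$. On every outcome, therefore,

$$
|Z-P|\le O(n)\,Y^8. \tag{9}
$$

*The count.* For nonnegative integers $a,b$ with $2\le d=a+b\le16$,

$$
\mathbb E[X^aY^b]=O\bigl(n^{-\lceil d/2\rceil}\bigr). \tag{10}
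$$

Indeed, multiplying out gives one term of size $O(n^{-d})$ for each tuple $(j_1,\dots,j_d)$. If some index occurs exactly once, the term has mean zero by independence. Each remaining tuple has at most $\lfloor d/2\rfloor$ distinct indices, so there are at most $d^dn^{\lfloor d/2\rfloor}$ of them. This proves Equation (10).

Now $\mathbb EX=0$, and the other seven monomials of $P$ have degrees from $2$ to $8$. Equation (10) gives $\mathbb EP=O(n^{-1})$ and $\mathbb EY^8=O(n^{-4})$. Hence $\mathbb EZ=O(n^{-1})$ by Equation (9). Averaging over the batches and using $e_j-\bar\delta_k=h_j+\hat e_j$ yields Equation (8). □

The same two estimates give the variance.

**Theorem 3.2 (Corrected Variance).** *Under Equation (7),*

$$
\operatorname{Var}(\mathcal L_{BADR})=\frac1{K^2}\sum_{k=1}^K\sum_{j\in\mathcal D^{(k)}}\frac{p_j(1-p_j)(h_j-A_k)^2}{m_k^2\,\hat p_j^2}+O\bigl(K^{-1}n^{-2}\bigr). \tag{11}
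$$

*Proof.* Since $Z+P=O(n)$, Equation (9) gives $|Z^2-P^2|\le O(n^2)\,Y^8$. The fixed polynomial $P^2-X^2$ has only monomials of degrees from $3$ to $16$. By Equation (10), it follows that $\mathbb EZ^2=\mathbb EX^2+O(n^{-2})$. As $(\mathbb EZ)^2=O(n^{-2})$,

$$
\operatorname{Var}(\mathcal L^{(k)})=\mathbb EX^2+O(n^{-2})=\sum_j\frac{p_j(1-p_j)(h_j-A)^2}{m^2\hat p_j^2}+O(n^{-2}).
$$

Add the variances of the independent batches and divide by $K^2$. □

*Remark.* If $\hat p_j=p_j$ for all $j$, the leading term of Equation (8) vanishes. If instead $\hat e_j=e_j$ for all $j$, then $\mathbb E\mathcal L^{(k)}$ is $n/m_k$ times the true batch loss, up to $O(n^{-1})$. So BADR is not asymptotically doubly robust as an estimator of the loss. A remark in [8, Section 3.3] notices a multiplier of this kind and argues that it preserves the update direction, but the multiplier is absent from Equation (5).

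**Corollary 3.3 (Validity of the Printed Formulas).** *Assume Equation (7).*

1. *Equations (5) and (6) hold for $\mathcal L_{SNDR}$.*
2. *Equation (5) holds for $\mathcal L_{BADR}$ if every $m_k$ equals $n$, in particular if the learned propensities are accurate.*
3. *Both equations hold for $\mathcal L_{BADR}$ if every $A_k$ is zero, in particular for SNIPS.*

*Proof.* The second term of Equation (3) is the BADR estimator for errors $\delta_j$ and imputed errors $0$. These data satisfy Equation (7) with $2B$. They have the same $h_j$, and every $A_k$ is zero. Adding the constant $|\mathcal D|^{-1}\sum_j\hat e_j$ to both estimator and target changes neither bias nor variance, which proves part 1. For parts 2 and 3, use $\sum_{j\in\mathcal D^{(k)}}(\hat e_j-A_k)=(m_k-n)A_k$ in Equation (8), and for part 3 set $A_k=0$ in Equation (11). □

The expansions are used in [8, Corollaries 3.1 and 3.2] to argue that BADR tolerates tiny learned propensities. This conclusion survives if the true and imputed errors are each bounded.

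**Corollary 3.4 (Arbitrarily Small Learned Propensities).** *Suppose that $|e_j|,|\hat e_j|\le M$ and $0<\hat p_j\le1$ for all $j$, and that the mean of $p_j$ over each batch is at least $\rho>0$. There is a constant $C$, depending only on $\rho$, with the following properties.*

1. *$\operatorname{Bias}(\mathcal L_{BADR})\le CM$ and $\operatorname{Var}(\mathcal L_{BADR})\le C^2M^2$.*
2. *For $0<\eta<1$, with probability at least $1-\eta$, we have $|\mathcal L_{BADR}-\mathcal L_{ideal}|\le CM/\sqrt\eta$ simultaneously for all $e,\hat e,\hat p$ satisfying these bounds.*
3. *If $0<p_j<1$ and $\delta_j\ne0$ for some $j$, and all data other than $\hat p_j$ are fixed, then BADR has smaller bias and variance than DR for all sufficiently small $\hat p_j$.*

*Proof.* Let $T_k$ be the number of clicks in batch $k$. Put $R_k=n/T_k$, with $R_k=0$ if $T_k=0$. Since $S_k\ge T_k$, we have $|\mathcal L^{(k)}|\le MR_k+2M$. Therefore

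$$
|\mathcal L_{BADR}-\mathcal L_{ideal}|\le MR,\qquad R=3+\frac1K\sum_kR_k.
$$

The variable $R_k$ is itself the batch estimator for $e_j=\hat e_j=\hat p_j=1$, and these data satisfy Equation (7) with $B=1/\rho$. The two theorems bound its mean and variance in terms of $\rho$ alone. Hence $\mathbb ER^2\le18+2\max_k\mathbb ER_k^2\le C^2$, which gives part 1. Since $R$ depends only on the clicks, Markov's inequality for $R^2$ gives part 2.

The bias and variance of DR are $|\mathcal D|^{-1}\bigl|\sum_l(p_l/\hat p_l-1)\delta_l\bigr|$ and $|\mathcal D|^{-2}\sum_lp_l(1-p_l)\delta_l^2/\hat p_l^2$. Under the conditions of part 3, both diverge as $\hat p_j\to0$. □

## 4 Examples

Three examples, all with $K=1$, settle the following **Research Questions (RQ)**.

- *RQ1*: Is the correction to the bias needed?
- *RQ2*: Is the correction to the variance needed, even when both fitted models are accurate?
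- *RQ3*: Can the remainder constants be independent of $B$?

### 4.1 Bias (RQ1)

Take $e_j=\hat e_j=1$, $p_j=1$, and $\hat p_j=1/2$. Equation (7) holds with $B=2$. The estimator equals $n/(2n)$, so its bias is exactly $1/2$ for every $n$. Since all $h_j$ vanish, Equation (5) would give $O(n^{-1})$.

The failure does not require certain clicks. For any constants $p_j=p$ and $\hat p_j=q$ in $(0,1]$, Theorem 3.1 gives bias $|1-q/p|+O(n^{-1})$. Scaling the errors also shows that a bound on $|\delta_j|$ alone does not bound the bias, contrary to [8, Equation (31)].

### 4.2 Variance (RQ2)

Take $e_j=\hat e_j=1$ and $p_j=\hat p_j=1/2$, again with $B=2$. Then $m_1=n$, $A_1=1$, and $h_j=0$. Theorem 3.2 gives variance $n^{-1}+O(n^{-2})$, whereas Equation (6) would give $O(n^{-2})$.

No other convention for a batch without clicks repairs this. The variance is smallest when such a batch receives the value $\mathbb E[\mathcal L^{(1)}\mid S_1>0]$. That value is $O(n)$, so the proof of Theorem 3.2 still applies.

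### 4.3 Dependence on the Weights (RQ3)

Let $n\ge4$ and let all $\hat e_j$ be zero, so that the printed and corrected formulas agree. Give one pair the values $e_1=1$, $p_1=1/2$, and $\hat p_1=1/(n-1)$. Give all other pairs $e_j=0$ and $p_j=\hat p_j=1$.

The estimator is $0$ or $1/2$ with equal probability. Its bias is $1/4-1/n$, and its variance is $1/16$. Here $m_1=3(n-1)/2$ and $\bar\delta_1=1/3$, so the leading terms are $1/3-1/n$ and $4/81$. Neither remainder tends to zero. Thus neither the printed nor the corrected expansions hold uniformly over all positive learned propensities.

## 5 Related Work

We discuss the sources of the formulas first, and then the sources of the technique.

### 5.1 Self-Normalization in Recommendation

For a single batch, Equations (5) and (6) appear as Theorems 2 and 3 of Li, Zheng, and Wu [7]. They concern the StableDR estimator, whose propensities satisfy a balancing constraint. There the imputed errors enter through their plain average, which is a constant. Jeunen and Gupta [6] expand the mean squared error of SNIPS up to $O(n^{-2})$ for i.i.d. data with bounded weights and rewards. Their argument contains the identity $X=(1+Y)Z$ and the degree-three case of the count. Our proof runs that count at higher degrees and needs none of their other estimates.

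### 5.2 Moments of Ratio Estimators

Both of our ingredients are classical. Geometric expansions of a ratio, including finite ones with an exact remainder, come from survey sampling. David and Sukhatme [3] justify the usual bias and mean squared error approximations without requiring the infinite series to converge for every sample. Seshadri and Pal Majumder [10] study the convergence of such series for weighted averages with missing observations. The count of index tuples is the standard one from the method of moments.

Offsetting polynomial growth by a high moment is also an old idea. Cramér [2, Section 27.7] uses it for functions of sample moments, together with truncation and Taylor's theorem. Doukhan and Lang [5], extending ideas of Collomb, control ratios through higher powers of the fluctuation of the denominator. Agapiou et al. [1] and Deligiannidis et al. [4] bound the bias and moments of self-normalized importance sampling for i.i.d. samples. They allow unbounded weights, which our expansions do not cover.

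Beyond the correction, our contribution is the arrangement of these ideas around Equation (9). That one inequality serves for both moments and for every value of the denominator.

## 6 Conclusion

The published bias and variance formulas for BADR are false as stated. We proved corrected formulas with the same orders of remainder, for independent clicks and fixed models, with constants depending only on the bound in Equation (7). The proof uses a geometric sum and a count, and it also gives the printed formulas for SNDR. The constants are not optimized, and sharper ones would be needed for numerical use on very sparse data. These findings concern the estimator's moments and do not bear on the experimental results reported in [8].
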